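# On the Uniform Improvement of Bi-Directional Tests for Local Significant Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Ni, Yao and Gao use a direction learned from training data to test two samples and to locate their differences. They prove lower bounds on the power of their bi-directional test and control its familywise error rate. In the same Gaussian model, we construct a test with the same type-I error and strictly larger power at every alternative. The new test is admissible, so no further uniform improvement exists. Along the learned direction, its power approaches the Neyman–Pearson envelope as the level tends to zero, uniformly in the dimension. The construction also gives an exact uniform improvement of Follmann's test with unknown covariance. For the exploration of $s$ local regions, we keep the law of the false discoveries unchanged and make the set of true discoveries stochastically larger. Correctly predicted differences are found at the optimal threshold $\sqrt{2\ln s}$ in every dimension.

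## 1 Introduction

Mean embedding tests summarize two samples by the standardized difference $Z\in\mathbb R^\ell$ of their kernel features [2, 3]. The features are learned on training data, which also suggest a direction for the mean $\theta$ of $Z$. A test should profit from this direction when it is accurate and remain powerful when it is not.

Zhou et al. [1] compare $\|Z\|$ with one of two critical values, according to the sign of $Z$ along the learned direction. Follmann's test [4] is an extreme case of this bi-directional rule. Theorem 4 of [1] gives its type-I error and lower bounds on its power. Theorem 5 of [1] controls the familywise error rate over local regions through the masking method of Duan et al. [5], which builds on [6].

Directional information has been used in several other ways. The DUAL test [7] selects coordinates whose training and testing signs agree, and is valid and consistent. Kania et al. [8] show that oracle rates are attainable without knowing the accuracy of a single predicted direction. Benomar et al. [9] study the trade-off created by a predicted sign in one dimension. Power enhancement [10] adds a second rejection rule at an asymptotically negligible cost in size. These results do not give pointwise domination of the bi-directional test at the same exact level.

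The closest work is classical. The complete class theorems of Birnbaum [11] and Matthes and Truax [12] imply that some test with a convex acceptance region is at least as good as a non-convex one. They neither identify that test nor quantify its gain. Tang [13] and Cohen and Sackrowitz [14] improve or modify other tests for one-sided alternatives.

This work supplies an explicit improvement, and shows that domination is compatible with near-oracle power. Our contributions are as follows.

- We construct the convex bi-directional (CoBiD) test from the unique solution of two scalar equations. It is admissible and strictly more powerful than the bi-directional test at every $\theta\ne0$.
- We prove a power bound that does not depend on $\ell$. At a fixed level, CoBiD needs $\|\theta\|^2=O(1)$ along the learned direction, whereas the bi-directional test needs $\|\theta\|^2\gtrsim\sqrt\ell$.
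- We extend the strict domination to finite Gaussian samples with unknown covariance.
- We uniformly improve the exploration of local differences, and attain the sharp threshold $\sqrt{2\ln s}$.

Section 2 presents the test, and Section 3 treats local differences. Section 4 compares powers in closed form, and Section 5 concludes. Appendix A contains the proofs.

## 2 Our CoBiD Test for Two-Sample Testing

We condition on the training data, so the embedding and the inference direction $\boldsymbol F\neq0$ of [1] are fixed. Put $u=\boldsymbol F/\|\boldsymbol F\|$. For embedded testing samples of sizes $m,n$, with means $c_X,c_Y$ and pooled covariance $\hat\Sigma$, let

$$Z=\sqrt{mn/(m+n)}\;\hat\Sigma^{-1/2}(c_X-c_Y).$$

As in [1, Lemma 3], we use the model $Z\sim\mathcal N(\theta,I_\ell)$ and test $\theta=0$. For general data this is the limiting model under local alternatives. Our acceptance regions have Lebesgue-null boundaries, so rejection probabilities converge whenever $Z$ converges in law to $\mathcal N(\theta,I_\ell)$. We make no finite-sample claim for non-Gaussian data.

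Write $\gamma=\mathcal N(0,I_\ell)$ and $S(x)=\gamma(\|z\|>x)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We describe $z\in\mathbb R^\ell$ by

$$t=u^\top z=\|z\|\sin\varphi,\qquad \rho=\|z-tu\|=\|z\|\cos\varphi,\qquad \varphi\in[-\pi/2,\pi/2].$$

**The bi-directional acceptance region**

For $\alpha\in(0,1/2)$ and $\beta\in(1,2]$, define $r<R\le\infty$ by

$$S(r)=\beta\alpha,\qquad S(R)=(2-\beta)\alpha. \tag{1}$$

The bi-directional test accepts on

$$A=\{t\ge0,\ \|z\|<r\}\cup\{t<0,\ \|z\|<R\}.$$

Denote its exact power by $\pi_{\rm BiD}(\theta)$. We assume $\ell\ge2$ and $\beta>1$ throughout. In the remaining cases $A$ is convex, and no uniform improvement is possible.

**Filling the notch with a cone**

The two half-balls of $A$ leave a notch where they meet. We fill part of it with a cone, and also restrict $|t|$ by a cutoff $\tau\in(0,\infty]$. For $(\omega,d)$ in

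$$\Omega=\{0\le\omega\le\pi/2,\ \ r\cos\omega\le d\le r\},$$

put $D=t\sin\omega+\rho\cos\omega-d$ and

$$C=C(\omega,d)=\{z:\ |t|\le\tau,\ \ \|z\|\le R,\ \ D\le0,\ \text{ and } \|z\|\le r\text{ if }\varphi>\omega\}. \tag{2}$$

A dominating test of the same size must have the same power derivative at $\theta=0$. For a base measure $\mu$, we therefore choose $(\omega,d)$ by

$$\mu(C)=\mu(A),\qquad \int_Ct\,d\mu=\int_At\,d\mu. \tag{3}$$

Call a finite measure $\mu$ *regular* if it has all exponential moments, satisfies $\mu(t>0,\|z\|<r)>0$, and has a density that depends only on $(t,\rho)$ and is positive on $\{r<\|z\|<R\}$.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose that one of two settings holds.*

*(I) The radii $0<r<R\le\infty$ are arbitrary, $\mu$ is regular, and $\tau=\infty$.*

*(II) The radii are given by (1) with $\alpha\le1/4$. The measure $\mu$ is $\gamma$ restricted to the complement of a Borel set $M\subset\{S(\|z\|)\ge3/4\}$ that depends only on $(t,\rho)$. Moreover, $4\le\tau<\infty$ and*

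$$\tau^{14}e^{-\tau^2/2}\le c_0(\beta-1)^8\alpha. \tag{4}$$

*Then (3) has exactly one solution in $\Omega$, and this solution satisfies*

$$\int_Ce^{\theta^\top z}\,d\mu<\int_Ae^{\theta^\top z}\,d\mu\qquad\text{for every }\theta\neq0. \tag{5}$$

Let $\tau(\alpha)\ge4$ give equality in (4). It is decreasing in $\alpha$ and does not depend on $\ell$. For fixed $\beta$ and $\alpha\to0$,

$$\tau(\alpha)^2=2\ln(1/\alpha)+14\ln\ln(1/\alpha)+O(1). \tag{6}$$

The **CoBiD test** rejects when $Z\notin C$, where $C$ solves (3) for $\mu=\gamma$. Denote its power by $\pi_{\rm Co}$. Our main result is the following.

**Theorem 2.** *Let $\ell\ge2$, $\beta\in(1,2]$, $\alpha\le1/4$ and $\tau=\tau(\alpha)$.*

1. *The CoBiD test has type-I error exactly $\alpha$.*
2. *For every $\theta\ne0$, we have $\pi_{\rm Co}(\theta)>\pi_{\rm BiD}(\theta)$.*
3. *Any level-$\alpha$ test whose power is everywhere at least $\pi_{\rm Co}$ equals CoBiD almost everywhere.*
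4. *For every $\theta$, we have $\pi_{\rm Co}(\theta)\ge\Phi(|u^\top\theta|-\tau(\alpha))$. Consequently, for fixed $\beta$ and $\alpha\to0$,*

$$\sup_{\ell\ge2}\ \sup_{a\in\mathbb R}\ \big\{\Phi(|a|-z_\alpha)-\pi_{\rm Co}(au)\big\}=O\!\left(\frac{\ln\ln(1/\alpha)}{\sqrt{\ln(1/\alpha)}}\right).$$

*With $\tau=\infty$, statements 1–3 hold for all $\alpha<1/2$.*

Statement 2 improves the exact power, of which [1, Theorem 4] gives lower bounds. In statement 4, $\Phi(|a|-z_\alpha)$ is the power of the Neyman–Pearson test that knows $\theta=au$. No level-$\alpha$ test exceeds it.

We have not optimized (4), which is conservative at conventional levels. The version with $\tau=\infty$ does not involve $c_0$, and Section 4 shows that its gain can already be large.

The next bound shows that the bi-directional test has no dimension-free guarantee of this kind.

**Lemma 3.** *We have $\pi_{\rm BiD}(\theta)\le\sqrt{\beta\alpha}\,\exp(\|\theta\|^4/(4\ell))$.*

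To reach power $0.9$, the bi-directional test thus needs $\|\theta\|^2\ge\sqrt{2\ell\ln(0.81/(\beta\alpha))}$, even when $u$ is exactly right. CoBiD needs only $|u^\top\theta|\ge\tau(\alpha)+1.29$. Since $\|\theta\|^2$ is proportional to the sample size, the saving at fixed $\alpha,\beta$ is a factor of order at least $\sqrt\ell$. This holds at any fixed angle between $\theta$ and $u$ other than a right angle.

**Exact improvement with unknown covariance**

Suppose the two embedded samples are Gaussian with a common unknown nonsingular covariance, and $m+n\ge\ell+2$. Put

$$y=\sqrt{mn/(m+n)}\,(c_X-c_Y),\qquad V=(m+n-2)\hat\Sigma+yy^\top,\qquad U=V^{-1/2}y.$$

Let $e\neq0$ be a fixed vector or a function of $V$. The exact bi-directional test compares Hotelling's statistic with its upper $\beta\alpha$ null quantile if $e^\top y\ge0$, and with its upper $(2-\beta)\alpha$ quantile otherwise. Follmann's test is the case $\beta=2$ and $e=(1,\dots,1)^\top$.

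Let $\mu$ be the probability measure on the unit ball with density proportional to $(1-\|z\|^2)^{(m+n-\ell-3)/2}$. Define $r<R\le1$ as in (1), with $\mu$ in place of $\gamma$. Take $u\propto V^{1/2}e$ and $\tau=\infty$, and let $C$ solve (3).

**Theorem 4.** *For $\alpha<1/2$ and $\beta\in(1,2]$, the test that rejects when $U\notin C$ has size exactly $\alpha$. It is strictly more powerful than the exact bi-directional test for every covariance and every nonzero mean difference.*

## 3 Exploring Local Significant Differences with CoBiD

Let the training data determine $s$ regions and their unit directions $u_i$. The local statistics are independent vectors $Z_i\sim\mathcal N(\theta_i,I_\ell)$, and region $i$ is null if $\theta_i=0$. After rotating each $Z_i$, we may assume $u_i=u$.

**The masked procedure**

Fix $p_*\in(0,1/2)$ and $\alpha_*\in[p_*,1)$, and put $v=\lfloor\ln(1-\alpha_*)/\ln(1-p_*)\rfloor$. We assume $s>v$, since otherwise the procedure of [1] just tests each region at level $p_*$.

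Let $\beta(z)$ equal $\beta$ for $t\ge0$ and $2-\beta$ for $t<0$. For $0<x\le p_*$, let $A_x$ be the bi-directional acceptance region at level $x$, and let

$$M_x=\{z:\ 1-S(\|z\|)\le x(1-\beta(z)p_*)/p_*\}.$$

The masked $p$-value of [1] is the first $x$ at which $Z_i$ leaves $A_x$ or enters $M_x$. Let $\hat x$ be the first $x$ at which $v$ statistics lie in $M_x$, with $\hat x=p_*$ if there is none. Put $I=\{i:Z_i\in M_{\hat x}\}$. The output of [1, Eqns. (10)–(11)] is almost surely

$$\mathcal R_{\rm BiD}=\{i\notin I:\ Z_i\notin A_{\hat x}\}.$$

**Improving the undecided regions**

We improve the local tests conditionally on the information used to find $\hat x$. For $x\le p_*/4$, let $C_x$ solve (3) with

$$\alpha=x,\qquad\tau=\tau(x),\qquad\mu=\gamma(\,\cdot\,\setminus M_x).$$

This is setting (II), because $M_x\subset\{S(\|z\|)\ge3/4\}$. We report

$$\mathcal R_{\rm Co}=\begin{cases}\{i\notin I:\ Z_i\notin C_{\hat x}\}&\text{if }\hat x\le p_*/4,\\ \mathcal R_{\rm BiD}&\text{otherwise.}\end{cases}$$

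**Theorem 5.** *The familywise error rate of $\mathcal R_{\rm Co}$ equals that of $\mathcal R_{\rm BiD}$ and is at most $\alpha_*$. The two outputs can be coupled so that their false discoveries coincide and $\mathcal R_{\rm BiD}\subset\mathcal R_{\rm Co}$. Every non-null region has a strictly larger probability of discovery under $\mathcal R_{\rm Co}$.*

As in [1], the error guarantee does not require the non-null statistics to be mutually independent. The next theorem quantifies the gain.

**Theorem 6.** *Fix $\beta,p_*,\alpha_*$, and let the number $s_0$ of null regions tend to infinity. The following statements hold uniformly in $\ell\ge2$ and the remaining parameters.*

1. *For every region, $\Pr[i\in\mathcal R_{\rm Co}]\ge\Phi(|u_i^\top\theta_i|-\sqrt{2\ln s})-o(1)$.*
2. *If $\|\theta_i\|^4\le\ell\ln s_0$, then $\Pr[i\in\mathcal R_{\rm BiD}]\to0$.*
3. *Suppose one uniformly chosen region has mean $au_i$ and all others are null, where $a>0$ and $\sqrt{2\ln s}-a\to\infty$. Any procedure with familywise error rate at most $\alpha_*$ discovers that region with probability at most $\alpha_*+o(1)$.*

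For example, let $\ell\ge5\ln s$, and let the only non-null region have mean $\sqrt{2.2\ln s}\,u_i$. Its discovery probability tends to one for our procedure and to zero for that of [1].

## 4 Power Comparisons

In high dimension, both powers have closed forms at a fixed level.

**Proposition 7.** *Let $\beta=2$, $\tau=\infty$, $\alpha<1/2$ and $k=\alpha\sqrt{2/\pi}/\Phi'(z_\alpha)$. If $\ell\to\infty$ with $u^\top\theta\to a\in\mathbb R$ and $\|\theta\|^2/\sqrt{2\ell}\to\kappa<\infty$, then*

$$\pi_{\rm BiD}(\theta)\to\Phi(a)\,\Phi(\kappa-z_{2\alpha}),\qquad \pi_{\rm Co}(\theta)\to\Phi\big(ka+\sqrt{1-k^2}\,\kappa-z_\alpha\big).$$

**Table 1:** The limits in Proposition 7 for $\alpha=0.05$, where $k\approx0.387$.

| $(a,\kappa)$ | $(0,0)$ | $(2,2)$ | $(5,0)$ | $(0,3)$ | $(-2,4)$ |
|---|---|---|---|---|---|
| Bi-directional | .05 | .75 | .10 | .48 | .02 |
| CoBiD | .05 | **.83** | **.61** | **.87** | **.90** |

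The last three columns show large gains when the learned direction is informative, uninformative and misleading, respectively.

## 5 Conclusion

The bi-directional test can be replaced by an explicit admissible test that gains power at every alternative. At small levels, the new test nearly matches an oracle along the learned direction. A conditional version improves the exploration of local differences without changing the law of its false discoveries. Finding the smallest cutoff $\tau$ compatible with domination at a given level remains open.

## A Detailed Proofs

### A.1 Proof of Lemma 1

We first describe how $C$ differs from $A$, then estimate these differences, and then solve (3). The final comparison adapts the two-crossing argument for convex inequalities [15] to a sloping line in the $(t,\rho)$ plane.

For $(\omega,d)\in\Omega$, define $\psi\in[0,\omega]$ by $d=r\cos(\omega-\psi)$, and put $b=r\sin\psi$. Let $N=C\setminus A$. The set $A\setminus C$ is the disjoint union of

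$$L=A\cap\{-\tau\le t<0,\ D>0\},\qquad G=A\cap\{0\le t\le\tau,\ D>0\},\qquad E=A\cap\{|t|>\tau\}.$$

**Lemma 8.** *The set $C$ is closed and convex, both in $\mathbb R^\ell$ and in the $(t,\rho)$ half-plane. Up to Lebesgue-null sets,*

$$N\subset\{0\le t\le b,\ \varphi\le\psi,\ \|z\|>r\},\qquad G\subset\{t\ge b\},\qquad L\subset\{\|z\|>r\}.$$

*Proof.* The maximum of $t\sin\omega'+\rho\cos\omega'$ over $\omega'\in[\omega,\pi/2]$ is $\|z\|$ if $\varphi>\omega$, and $D+d$ otherwise. Since $d\le r$,

$$C=\{|t|\le\tau,\ \|z\|\le R,\ D\le0\}\cap\bigcap_{\omega\le\omega'\le\pi/2}\{t\sin\omega'+\rho\cos\omega'\le r\}. \tag{7}$$

Every constraint is closed and convex in both senses. For the inclusions, use

$$D=\|z\|\cos(\omega-\varphi)-r\cos(\omega-\psi)=(t-b)\sin\omega+(\rho-r\cos\psi)\cos\omega.$$

Almost every point of $N$ has $t>0$ and $\|z\|>r$, hence $0<\varphi\le\omega$. Then $D\le0$ gives $\varphi\le\psi$. If $t>b$, we would have $\rho=t\cot\varphi\ge b\cot\psi=r\cos\psi$, and so $D>0$.

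On $G$, the conditions $\|z\|<r$ and $D>0$ give $\varphi>\psi$. If $t<b$, we would have $\rho\le r\cos\psi$, and so $D\le0$.

On $L$ we have $\cos(\omega-\varphi)<\cos(\omega-\psi)$, so $D>0$ forces $\|z\|>r$. $\square$

Put $\Delta=\int_Ct\,d\mu-\int_At\,d\mu$ and $b'=\min(b,\tau)$. When $\mu(C)=\mu(A)$, we have

$$\Delta=\int_{L\cup E}(b'-t)\,d\mu-\int_N(b'-t)\,d\mu-\int_G(t-b')\,d\mu, \tag{8}$$

and the last two integrands are nonnegative.

**Lemma 9.** *In either setting of Lemma 1, the following hold.*

*(a) We have $\mu(C(\pi/2,r))>\mu(A)$.*

*(b) If $\mu(C)=\mu(A)$, then $\int_Nt\,d\mu>\int_E|t|\,d\mu$. In particular, $\mu(N)>0$.*

*(c) If $\mu(C)=\mu(A)$ and $\Delta\ge0$, then $\mu(L)>0$, $\int_{L\cup E}t\,d\mu\le0$ and $\int_{L\cup E}D\,d\mu\ge0$.*

*Proof in setting (I).* Here $E$ is empty. The set $C(\pi/2,r)=\{t\le r,\|z\|\le R\}$ contains $A$ and a further open part of the shell $\{r<\|z\|<R\}$. This proves (a).

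Suppose $\psi=0$, so that $N$ is null. If $\omega<\pi/2$, then $D(0,\rho)>0$ for $\rho>r$, so $\mu(L)>0$. If $\omega=\pi/2$, then $G=\{t>0,\|z\|<r\}$ has positive measure. In both cases $\mu(C)<\mu(A)$.

Thus $\mu(C)=\mu(A)$ requires $\psi>0$. Then $D(0,r)<0$, and $N$ contains the shell points near $(0,r)$ with $t>0$. This proves (b).

If also $\Delta\ge0$, then (8) gives $\mu(L)>0$. The other claims in (c) follow from the definition of $L$.

*Proof in setting (II).* Below, $c$ and $K$ denote positive absolute constants that may change between lines and do not depend on $c_0$. Put $\varepsilon=e^{-\tau^2/2}$. By (4), $\varepsilon\le\alpha$.

*Step 1: radial estimates.* Let $f$ be the density of $\|z\|$ under $\gamma$, with mode $x_0=\sqrt{\ell-1}$. The median of $\chi^2_\ell$ exceeds $\ell-2/3$ [16], and Gaussian concentration gives $S(\sqrt\ell+\tau)\le\varepsilon$. Since $\alpha\le S(r)\le1/2$,

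$$x_0\le r\le\sqrt\ell+\tau\le x_0+2\tau.$$

The identity $(\ln f)'(x)=-(x-x_0)(1+x_0/x)$ yields, for $x\ge x_0$ and $y\ge0$,

$$e^{-2(x-x_0)y-y^2}\le f(x+y)/f(x)\le e^{-y^2/2}. \tag{9}$$

Integrating over $y$ at $x=r$ gives $c\alpha\le f(r)\le K\tau\alpha$. Since $2(\beta-1)\alpha=S(r)-S(R)\le f(r)(R-r)$, we obtain

$$R-r\ge c(\beta-1)/\tau.$$

Integrating at $x=x_0$ gives $\max f\le2/\sqrt\pi$. As $S(\|z\|)\ge3/4$ on $M$, it follows that $M\subset\{\|z\|\le r-1/5\}$. Finally, (9) gives $S(r+\tau)\le\varepsilon$.

*Step 2: mass of a strip.* Under $\gamma$, the density of $(t,\rho)$ is

$$w(t,\rho)=k_\ell\,\frac{f(\|z\|)}{\|z\|}\cos^{\ell-2}\varphi,\qquad k_\ell=\Big(\int_{-\pi/2}^{\pi/2}\cos^{\ell-2}\varphi\,d\varphi\Big)^{-1}\ge c\sqrt\ell.$$

Hence $w_0:=w(0,r)\ge c\alpha/\tau$.

On $B=\{\|z\|\ge r,\ |t|\le\tau\}$, we have $\rho\ge r-\tau$ and, by (9), $w\le w_0e^{-(\rho-r)_+^2/2}$. The integral of $w\mathbf 1_B$ along any line is therefore at most $3\tau w_0$. Indeed, a line of absolute slope at most one meets $B$ in length at most $2\sqrt2\tau$. For any other line, parametrization by $\rho$ gives the bound $\sqrt2\,w_0(\tau+\sqrt{\pi/2})$.

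A strip of width $\eta$ thus has $\mu$-mass at most $3\tau w_0\eta$ inside $B$. Let $Y\subset B$, and let $\Lambda$ be an affine function of $(t,\rho)$ that has unit gradient and is nonnegative on $Y$. Then

$$\int_Y\Lambda\,d\mu\ge\int_0^\infty(\mu(Y)-3\tau w_0\eta)_+\,d\eta=\frac{\mu(Y)^2}{6\tau w_0}. \tag{10}$$

By Lemma 8, this applies to $N$ and to $L$.

*Step 3: the set $A$ is far from convex.* Choose $\delta=c_1(\beta-1)/\tau$, where the absolute constant $c_1\le1/10$ is small enough that $6\delta<R-r$. Then $\delta\le1/40$. In the $(t,\rho)$ plane, let

$$J=[\delta,2\delta]\times[r,r+\delta],\qquad \zeta=(3\delta,-3\delta).$$

The square $J$ lies outside $A$. The square $J+\zeta$ lies in $A$, because $r\ge1$ gives $25\delta^2+(r-2\delta)^2<r^2$. The square $J-\zeta$ lies in $A$, because there $t<0$ and $\|z\|\le r+6\delta$.

These three disjoint squares lie within distance $6\delta<1/5$ of $(0,r)$, so they avoid $M$. In that neighborhood $\nabla\ln w=(-t,(\ell-2)/\rho-\rho)$, and

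$$\Big|\frac{\ell-2}{\rho}-\rho\Big|=\big|\rho-\sqrt{\ell-2}\big|\Big(1+\frac{\sqrt{\ell-2}}{\rho}\Big)\le K\tau.$$

Since $\delta\le1/\tau$, we have $w\ge cw_0$ on all three squares.

By convexity of $C$, for every $x\in J$ at least one of $x,x+\zeta,x-\zeta$ belongs to $C\triangle A$. Therefore, for every $(\omega,d)\in\Omega$,

$$\mu(C\triangle A)\ge cw_0\delta^2. \tag{11}$$

*Step 4: the cutoff is affordable.* The Gaussian tail, condition (4) and the bound on $w_0$ give

$$\tau\,\gamma(|t|>\tau)\le\int_{|t|>\tau}|t|\,d\gamma\le\varepsilon\le Kc_0\,w_0\delta^8/\tau^5. \tag{12}$$

We take $c_0$ small enough for the finitely many comparisons below. This is possible because $\delta\le1\le\tau$.

For $C(\pi/2,r)$, both $L$ and $G$ are empty. Then (11) and (12) give $\mu(N)>\mu(E)$, which is (a).

If $\mu(C)=\mu(A)$, then $\mu(N)=\mu(C\triangle A)/2$. By (10) and (11), both $\int_Nt\,d\mu$ and $\int_N(b'-t)\,d\mu$ are at least $cw_0\delta^4/\tau$. Together with (12), this proves (b).

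If also $\Delta\ge0$, then (8) gives $2\tau\mu(L)+2\varepsilon\ge cw_0\delta^4/\tau$. Hence $\mu(L)\ge cw_0\delta^4/\tau^2$, and (10) yields

$$\int_L(-t)\,d\mu\ge cw_0\delta^8/\tau^5,\qquad\int_LD\,d\mu\ge cw_0\delta^8/\tau^5. \tag{13}$$

The first bound and (12) give $\int_{L\cup E}t\,d\mu\le0$.

Since $\mu(L)>\varepsilon\ge S(r+\tau)$, some $z'\in L$ has $\rho(z')\le r+\tau$. It also has $t(z')<0$ and $D(z')>0$. Thus, for every $z$,

$$-D(z)\le D(z')-D(z)\le|t|+(r+\tau-\rho)_+.$$

Under $\gamma$, the variables $t$ and $\rho$ are independent, and $\mathbb E|\rho-x_0|\le\mathbb E|\rho^2-x_0^2|/x_0\le\sqrt2$. So $\mathbb E(r+\tau-\rho)_+\le4\tau$, and (12) gives $\int_E(-D)\,d\mu\le5\varepsilon$. Comparison with (13) completes (c). $\square$

**Lemma 10.** *Equations (3) have exactly one solution in $\Omega$. It satisfies $0<\psi\le\omega<\pi/2$.*

*Proof.* At any solution, Lemma 9 gives $\mu(N)>0$ and $\mu(L)>0$. These imply $\psi>0$ and $\omega<\pi/2$.

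*Existence.* The functions $H=\mu(C)-\mu(A)$ and $\Delta$ are continuous on $\Omega$ by dominated convergence. For fixed $\omega$, the set $C$ increases with $d$. At $d=r\cos\omega$ the set $N$ is null, so $H<0$ by Lemma 9(b). In particular, $H(0,r)<0<H(\pi/2,r)$.

Let $\omega_0$ be the largest zero of $H(\cdot,r)$. For each $\omega\in[\omega_0,\pi/2]$, some $d$ solves $H(\omega,d)=0$. By nestedness, all such $d$ give the same value $\Delta^*(\omega)$ of $\Delta$. The function $\Delta^*$ is continuous, because $\Omega$ is compact and limits of zeros of $H$ are zeros of $H$.

At $(\omega_0,r)$ the set $G$ is empty, so Lemma 9(b) gives

$$\Delta^*(\omega_0)=\int_Nt\,d\mu-\int_Lt\,d\mu-\int_Et\,d\mu>0.$$

At $\omega=\pi/2$ the set $L$ is empty, so Lemma 9(c) gives $\Delta^*(\pi/2)<0$. The intermediate value theorem provides a solution.

*Uniqueness.* Consider two solutions with $\omega_1\ge\omega_2$. Write the line $D_j=0$ as $\rho=y_j(t)$. We first show that $\mu(C_1\triangle C_2)=0$. For equal angles this follows from nestedness. Otherwise the lines cross at some $t_\times$, and $y_1>y_2$ exactly when $t<t_\times$.

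A point of $C_2\setminus C_1$ has $D_2\le0<D_1$, hence $t>t_\times$. A point of $C_1\setminus C_2$ either has $t<t_\times$, or lies in $N_1$ with $\varphi>\omega_2$. If $\psi_1\le\omega_2$, the latter points form a null set, and $t^*=t_\times$ separates the two differences.

If $\psi_1>\omega_2$, the latter points have $t\le b_1$. We claim that $t\ge b_1$ almost everywhere on $C_2\setminus C_1$. Suppose a point there has $\varphi\le\psi_1$. Then

$$r\cos(\omega_1-\psi_1)<\|z\|\cos(\omega_1-\varphi)\le\|z\|\cos(\omega_1-\psi_1)\cos(\psi_1-\varphi).$$

This violates (7) for $C_2$ with $\omega'=\psi_1$. Hence $\varphi>\psi_1>\omega_2$, so $\|z\|\le r$. Almost every such point lies in $G_1$, which proves the claim. In this case $t^*=\max(t_\times,b_1)$ separates the two differences.

In either case, (3) gives

$$0=\int(t-t^*)(\mathbf 1_{C_2}-\mathbf 1_{C_1})\,d\mu=\int_{C_1\triangle C_2}|t-t^*|\,d\mu.$$

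Finally, $\psi_j>0$ and $\mu(L_j)>0$ imply $r<y_j(0)<R$. Near $t=0$, the upper boundary of $C_j$ is therefore the line $y_j$, and it lies where $\mu$ has positive density. So the two lines coincide. $\square$

**Proof of Lemma 1.** It remains to prove (5). Let $a=u^\top\theta$ and $\sigma=\|\theta-au\|$. Let $\xi$ be one coordinate of a uniform unit vector in $u^\perp$. Averaging over orthogonal maps that fix $u$ replaces $e^{\theta^\top z}$ in both integrals by

$$g(t,\rho)=\mathbb E\exp(at+\sigma\xi\rho),\qquad\rho\ge0.$$

This function is convex. It is nondecreasing in $\rho$ because $\xi$ is symmetric. Setting $g(t,\rho)=g(t,0)$ for $\rho<0$ preserves both properties on $\mathbb R^2$.

Write the line $D=0$ as $\rho=y(t)$. The function $t\mapsto g(t,y(t))$ is convex. Let $\lambda(t)$ be its affine interpolant at $0$ and $b>0$, and put $\tilde g=g-\lambda$. On the line, $\tilde g$ is nonpositive for $0\le t\le b$ and nonnegative elsewhere. Monotonicity in $\rho$ and Lemma 8 now give

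$$\tilde g\le0\ \text{ on }N,\qquad\tilde g\ge0\ \text{ on }G,\qquad\tilde g\ge0\ \text{ on }\{t\le0,\ D\ge0\}.$$

By Lemma 9(c), the barycenter of $L\cup E$ in the $(t,\rho)$ plane lies in the last set. Jensen's inequality gives $\int_{L\cup E}\tilde g\,d\mu\ge0$.

Moreover, $\tilde g<0$ almost everywhere on $N$. For $\sigma>0$ this follows from strict monotonicity in $\rho>0$. For $\sigma=0$ it follows from strict convexity of $e^{at}$. Since $\mu(N)>0$, and $\lambda$ has equal integrals over $A$ and $C$ by (3),

$$\int_Ag\,d\mu-\int_Cg\,d\mu=\int_{L\cup E}\tilde g\,d\mu+\int_G\tilde g\,d\mu-\int_N\tilde g\,d\mu>0.\qquad\square$$

### A.2 Proof of Theorem 2

Apply Lemma 1 with $\mu=\gamma$. Statement 1 follows from $\gamma(C)=\gamma(A)=1-\alpha$. Multiplying (5) by $e^{-\|\theta\|^2/2}$ gives statement 2.

Statement 3 follows from the argument of Birnbaum and Stein [11, 17]. Let a competing test reject with probability $h(z)$, and suppose $h<1$ on a subset of $C^c$ of positive measure. Since $C$ is closed and convex, $C^c$ is a countable union of open half-spaces. On one of them, say $\{e^\top z>q\}$, the function $1-h$ has positive integral. Then

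$$\int(\mathbf 1_{C^c}-h)\,\exp\big(x(e^\top z-q)\big)\,d\gamma\to\infty\qquad\text{as }x\to\infty,$$

because the contribution from outside that half-space is bounded. So $h$ is less powerful at $\theta=xe$ for large $x$, a contradiction. Hence $h=1$ almost everywhere on $C^c$, and the level constraint forces $h=0$ almost everywhere on $C$.

For statement 4, the test rejects whenever $|u^\top Z|>\tau$. The stated rate follows from (6), the expansion $z_\alpha^2=2\ln(1/\alpha)-\ln\ln(1/\alpha)+O(1)$, and the Lipschitz continuity of $\Phi$. $\square$

### A.3 Proof of Lemma 3

We have $\pi_{\rm BiD}(\theta)\le\Pr_\theta[\|Z\|\ge r]$. The right side is unchanged if $\theta$ is drawn uniformly from the sphere of radius $\|\theta\|$. Let $\Lambda$ be the likelihood ratio of this mixture with respect to $\gamma$, and let $\xi$ be a coordinate of a uniform unit vector in $\mathbb R^\ell$. Since $\mathbb E\xi^{2j}\le(2j-1)!!/\ell^j$,

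$$\int\Lambda^2d\gamma=\mathbb E\exp(\|\theta\|^2\xi)\le\exp(\|\theta\|^4/(2\ell)).$$

The Cauchy–Schwarz inequality and $S(r)=\beta\alpha$ complete the proof. $\square$

### A.4 Proof of Theorem 4

Let $\Sigma$ be the common covariance and $\eta=\mathbb Ey$. The vector $y\sim\mathcal N(\eta,\Sigma)$ is independent of the Wishart matrix $V-yy^\top$, which has $m+n-2$ degrees of freedom. The joint density of $(y,V)$ is therefore proportional to

$$\det(V-yy^\top)^{(m+n-\ell-3)/2}\exp\big(-\tfrac12\operatorname{tr}(\Sigma^{-1}V)+\eta^\top\Sigma^{-1}y\big).$$

We have $\det(V-yy^\top)=\det(V)(1-\|U\|^2)$. Given $V$, the law of $U$ is thus proportional to $e^{\theta^\top z}\mu(dz)$, with $\theta=V^{1/2}\Sigma^{-1}\eta$. This vector vanishes exactly when $\eta=0$.

Hotelling's statistic equals $(m+n-2)\|U\|^2/(1-\|U\|^2)$, and $e^\top y$ has the sign of $u^\top U$. So the exact bi-directional test accepts when $U\in A$. Apply Lemma 1 in setting (I) conditionally on $V$, and integrate over $V$. $\square$

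### A.5 Proof of Theorem 5

By uniqueness and compactness, the parameters of $C_x$ are continuous in $x$. Hence the procedure is measurable.

Fix a set $I_0$ of $v$ indices. On $\{I=I_0,\ \hat x\le p_*/4\}$, the value $\hat x$ is the last entry time into $M_x$ among the statistics in $I_0$. The event constrains each other statistic only through $Z_i\notin M_{\hat x}$. Given $I$ and $\hat x=x\le p_*/4$, these statistics are therefore independent, with laws proportional to

$$e^{\theta_i^\top z}\,\mathbf 1\{z\notin M_x\}\,\gamma(dz).$$

For either procedure, the remaining discovery indicators are conditionally independent Bernoulli variables. By (3), their parameters agree at null regions. By (5), our parameter is strictly larger at each non-null region. Generating the two indicators for each region from a common uniform variable gives the coupling.

When $\hat x>p_*/4$, the outputs coincide. The event $\{\hat x\le p_*/4,\ i\notin I\}$ has positive probability because $s>v$, so the improvement is strict.

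For completeness, we recall the error bound of [5, 6]. A null statistic has left $A_x$ by time $x$ with probability $x$, and has entered $M_x$ with probability $x(1-p_*)/p_*$. Its type of exit is thus independent of its masked $p$-value, and the first type has probability $p_*$.

Order the null regions by masked $p$-value. A false discovery in $\mathcal R_{\rm BiD}$ requires an exit of the first type among the first $\min(v,s_0)$ of them. This has probability at most $1-(1-p_*)^v\le\alpha_*$.

If the non-null statistics are only independent of the null ones, condition on them throughout. The argument for the false discoveries is unchanged. $\square$

### A.6 Proof of Theorem 6

Put $x_-=1/(s\ln s)$ and $x_+=(\ln s_0)/s_0$. The set $M_x$ lies in a centered ball of $\gamma$-measure $x/p_*$. A noncentral chi-square variable is stochastically larger than a central one, so $\Pr[Z_j\in M_x]\le x/p_*$ for every $j$. Hence

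$$\Pr[\hat x<x_-]\le sx_-/p_*\to0,\qquad\Pr[Z_i\in M_{x_+}]\to0.$$

The number of null statistics in $M_{x_+}$ is binomial with diverging mean, so $\Pr[\hat x>x_+]\to0$. Also, $x_+\le p_*/4$ eventually.

Outside these three events, region $i$ is discovered whenever $|u_i^\top Z_i|>\tau(x_-)$. By (6), $\tau(x_-)=\sqrt{2\ln s}+o(1)$. This proves statement 1.

For statement 2, Lemma 3 gives

$$\Pr[i\in\mathcal R_{\rm BiD}]\le\Pr[Z_i\notin A_{x_+}]+o(1)\le\sqrt{2x_+}\,s_0^{1/4}+o(1)\to0.$$

Statement 3 uses a standard likelihood ratio argument, as in [18]. Let $q=\sqrt{2\ln s}$, $t_i=u_i^\top Z_i$, and

$$\Lambda_i=e^{at_i-a^2/2}\,\mathbf 1\{t_i\le q\}\le s\,e^{-(q-a)^2/2}.$$

Under the global null, these variables are independent with means at most one. Their average $\bar\Lambda$ has variance at most $e^{-(q-a)^2/2}$. The discovery probability is therefore at most

$$\Phi(a-q)+\mathbb E_0\big[\bar\Lambda\,\mathbf 1\{\text{some discovery}\}\big]\le\Phi(a-q)+\alpha_*+e^{-(q-a)^2/4}=\alpha_*+o(1).\qquad\square$$

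### A.7 Proof of Proposition 7

Put $W=\sqrt2(\rho-\sqrt\ell)$. The central limit theorem gives $(t,W)\Rightarrow\mathcal N((a,\kappa),I_2)$. Also, $\|Z\|-\rho\to0$ in probability and $\sqrt2(r-\sqrt\ell)\to z_{2\alpha}$. These facts give the limit of $\pi_{\rm BiD}$. Under the null, they also give $\int_{A^c}t\,d\gamma\to\alpha\sqrt{2/\pi}$.

A point of $\{D\le0\}\setminus C$ has $\varphi>\omega$ and $\|z\|>r$, while $\rho\le\|z\|\cos(\varphi-\omega)\le r$. The event $\{\rho\le r<\|Z\|\}$ has vanishing probability under both hypotheses. We may thus replace $C$ by

$$\{D\le0\}=\Big\{k'_\ell\,t+\sqrt{1-k_\ell'^2}\,W\le q_\ell\Big\}$$

for suitable $k'_\ell\in[0,1]$ and $q_\ell\in\mathbb R$.

Along any subsequence on which $k'_\ell$ converges, the first equation in (3) forces $q_\ell\to z_\alpha$. The second then forces $k'_\ell\,\Phi'(z_\alpha)\to\alpha\sqrt{2/\pi}$. Hence $k'_\ell\to k$ along the whole sequence, and the limit of $\pi_{\rm Co}$ follows. $\square$
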